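# Reversals of convergence in scaled genetic algorithms: population size and the Plotkin bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt's scaled genetic algorithm converges to a global optimum if the population size $s$ exceeds the genome length $\ell$. We ask which *sets* of population sizes can be successful for one fixed fitness function. We assume a fitness function without ties, multiple-spot mutation annealed to zero, and selection scaled fast enough to single out the best member of every population. Crossover either precedes mutation or is annealed as in Schmitt's theorem.

Let $\alpha$ be the size of the alphabet and $\theta=1-1/\alpha$. For $4\le s\le\theta\ell-O(\sqrt{\ell\log\ell})$ there is no constraint: any prescribed set of sizes can lead to the best creature while the other sizes lead to the second best. Above $\theta\ell$, the alternation of success and failure is governed by coding theory. For fixed $\delta\in(\theta,1)$ outside an explicit discrete set and large $\ell$, the maximal number of alternations among the sizes $s\ge\delta\ell$ is exactly one less than the maximal size of a code of length $\ell$ and minimum distance at least $\delta\ell$. In the binary case, enlarging the population cannot destroy convergence once $s>2\ell/3$, and this bound is sharp up to an additive constant.

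*Keywords:* Asymptotic convergence of genetic algorithms; Critical population size; Multiple-spot mutation; Minimal spanning arborescences; Plotkin bound

## 0. Introduction

The purpose of this paper is to describe how the limit of the scaled genetic algorithm of Schmitt [15] depends on the population size. With constant spot mutation matrix, [15, Theorem 3.3.2] gives convergence to global optima for every size $s>\ell$. Fix a fitness function and call a size *successful* if this convergence takes place. One would expect failure below some threshold and success above it. We show that this need not be so, and we determine how far the behavior can depart from a threshold.

All results are proved in the setting of Section 1.3. There, the fitness function has no ties, and Schmitt's condition on the selection exponent is imposed in all populations, whether or not they contain the optimum. Let $\theta=1-1/\alpha$. We obtain the following.

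1. **Almost up to $\theta\ell$, the limit is an arbitrary function of $s$.** Fix $k\ge2$. For each size $4\le s\le\theta\ell-O(\sqrt{\ell\log\ell})$, one can prescribe separately to which of the $k$ best creatures the algorithm converges (Theorem 4.2.1). For example, there is a fitness function on $1000$ bits for which a size $4\le s\le400$ is successful exactly when it is a perfect square.

2. **Above $\theta\ell$, there is an infinite sequence of thresholds.** Let $\delta_M$ be the largest possible relative average distance of $M$ words. Among the sizes $s>\delta_M\ell$, success and failure alternate at most $M-2$ times (Theorem 3.2.1). The case $M=2$ corresponds to Schmitt's bound $s>\ell$. For the binary alphabet, the distinct thresholds are
$$\ell,\quad \tfrac23\ell,\quad \tfrac35\ell,\quad \tfrac47\ell,\quad\dots\quad\longrightarrow\quad\tfrac12\ell .$$

3. **These bounds are sharp.** Each threshold $\delta_M\ell$ is attained up to an additive constant (Theorem 4.3.1). The range of arbitrary behavior ends no later than $\theta\ell+2\sqrt\ell+1$ (Corollary 4.2.2).

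The examples in items 1 and 3 can be run under all hypotheses of [15, Theorem 3.3.2] other than $s>\ell$. They can also be run with mutation and selection schedules that do not depend on $s$.

The program of annealing a genetic algorithm goes back to Davis and Principe [6]. Cerf [2,3] proved convergence above a problem-dependent *critical population size*. He also showed that the relevant large-deviation costs are affine in the population size when that size is large [2]; we use the same kind of affine dependence at all sizes. Further work on annealed algorithms includes that of Albuquerque and Mazza [1], François [9], de Silva and Suzuki [7], and Schmitt and Droste [16]. Cerf [4] proposed steering the population size towards its critical value. As far as we know, the structure of the set of successful sizes below the known sufficient bounds has not been studied.

Larger populations are known to increase the *running time* of certain elitist algorithms; see Chen et al. [5] and Lengler and Zou [12]. Those algorithms converge to the optimum at every size. Here, the limit itself changes.

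Several of our tools are borrowed. The comparison with take-the-best selection is due to Schmitt [14, Theorem 8.5], and the tree formula is taken from Freidlin and Wentzell [10]. Lemma 2.2.2 is a version of Ellison's radius–coradius criterion [8], and Lemma 1.4.1 is Plotkin's counting argument [13]. The new ingredients are Proposition 3.1.2, which extracts a set of distant words from an optimal tree, and the landscapes of Section 4.

The mechanism is as follows. Let the population sit on a local optimum whose nearest better creature is at distance $r$. It can leave by $r$ mutations in one member, or by one mutation in each of its $s$ members. The first route dominates if $r<s$, and the second if $r>s$. Thus a local optimum compares $s$ with $r$, and the two outcomes can be routed to different places. Many such comparisons require many local optima that are far apart, and the Plotkin bound limits their number.

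## 1. Notation and preliminaries

### 1.1. Creatures and populations

Let $\mathscr A=\{0,\dots,\alpha-1\}$ with $\alpha\ge2$, and put $\theta=1-1/\alpha$. The set of creatures is $\mathscr C=\mathscr A^\ell$, where $\ell\ge3$. The Hamming distance is denoted by $\Delta$, and creatures at distance $1$ are *neighbors*.

A population is an $s$-tuple of creatures. A *size* is always an integer $s\ge4$. If a crossover operator requires $s$ to be even, then statements about the algorithm are to be read for even $s$. We identify a creature with the uniform population consisting of $s$ copies of it. Logarithms are natural.

### 1.2. Fitness functions without ties

Let $\prec$ be a linear order on $\mathscr C$ with maximal element $x^*$. We read $x\prec y$ as "$y$ is better than $x$". A fitness function for this order assigns a value $f(x,p)>0$ to each member $x$ of each population $p$, such that $f(x,p)<f(y,p)$ whenever $x\prec y$. This includes injective fitness functions on $\mathscr C$ and rank based upon them. Put
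$$\rho=\min\{f(y,p)/f(x,p):\ y\text{ is the best creature in }p,\ x\in p,\ x\ne y\}>1 .$$

The constant $\rho_2(f)$ of [15] is the same minimum taken over populations containing $x^*$. The two constants agree if fitness depends only on rank within the population. They also agree for
$$f(x)=2^{\#\{z:\ z\prec x\}},\tag{1}$$
where both equal $2$. Our examples are given as orders, and (1) turns them into fitness functions.

### 1.3. The algorithm

The following assumptions are in force throughout. Step $t\ge t_0$ of the algorithm consists of crossover and mutation, followed by selection.

- **Mutation.** Each spot of the population is changed independently with probability $\mu(t)=\phi_Mt^{-\nu}<\frac12$, where $\phi_M>0$ and $0<\nu<1/\ell$. The new letter is chosen by a fixed stochastic matrix with zero diagonal and positive off-diagonal entries.
- **Crossover.** The stochastic matrix $C_t$ fixes uniform populations. If crossover precedes mutation, nothing more is required. If it follows mutation, we require $\|C_t-\mathbf 1\|_1=O(\mu(t)^{\ell+1})$.
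- **Selection.** The $s$ new members are drawn independently from the members of the current population $p$, with weights $f(\cdot,p)^{g(t)}$. Here $g(t)=B\log(t-t_0+2)$ and
$$\ell<1+\nu^{-1}B\log\rho .\tag{2}$$

In [15, Theorem 3.3.2] with constant spot mutation matrix, one has $\nu=1/(\ell s)$, and the condition on $B$ is (2) with $\rho_2(f)$ in place of $\rho$.

### 1.4. The Plotkin numbers

For $M\ge2$, consider the fraction of the $\binom M2$ pairs of positions of a word in $\mathscr A^M$ that carry different letters. Let $\delta_M$ be the maximum of this fraction. Thus $\delta_M=1$ for $M\le\alpha$. For $\alpha=2$ and $j\ge2$, one has $\delta_{2j-1}=\delta_{2j}=j/(2j-1)$.

**Lemma 1.4.1.** *Let $M\ge2$.*

1. $\theta\le\delta_M\le\theta M/(M-1)$.
2. *Any $M$ or more creatures have average pairwise distance at most $\delta_M\ell$.*
3. *There are $M$ words of length $M!$ whose pairwise distances all equal $\delta_MM!$.*

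**Proof.** For a random word, the expected fraction is $\theta$. A word with letter counts $n_a$ has $(M^2-\sum_a n_a^2)/2\le\theta M^2/2$ unequal pairs. This gives statement (1).

For $M$ creatures, statement (2) follows by counting unequal pairs spot by spot. For more creatures, average over the $M$-element subsets.

For statement (3), apply all $M!$ permutations to a word attaining $\delta_M$, and use the results as the columns of a matrix. Its rows are the required words. □

### 1.5. Trees

An *edge* is an ordered pair $x\to y$ of distinct creatures. A *tree with root $z$* consists of one edge leaving each $x\ne z$, such that following edges always leads to $z$.

We use the Markov chain tree formula [10, Chapter 6, Lemma 3.1]. It states that, for an irreducible chain on $\mathscr C$ with transition probabilities $Q(x,y)$, the stationary probability of $z$ is proportional to
$$\sum_{T\text{ with root }z}\ \prod_{(x\to y)\in T}Q(x,y).\tag{3}$$

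## 2. The limit for arbitrary population size

### 2.1. Reduction to optimal trees

Define the *cost* of an edge at size $s$ by
$$V_s(x,y)=\Delta(x,y)+(s-1)\,e(x,y),\qquad e(x,y)=\min\{\Delta(x,z):z\preceq y\}.\tag{4}$$

If $x\prec y$, the edge is an *up-edge*. Then $e(x,y)=0$, and the cost is $\Delta(x,y)\le\ell$. Otherwise, it is a *down-edge*. Then $1\le e(x,y)\le\Delta(x,y)$, and the cost is at least $s\,e(x,y)$.

The cost $V_s(T)$ of a tree is the sum of the costs of its edges. A tree is *optimal* if it has minimal cost among all trees with all roots. Let $\Lambda_s$ be the set of roots of optimal trees. It depends only on $s$ and the order.

**Theorem 2.1.1.** *Under the assumptions of Section 1.3, the distribution of the population converges to a limit that does not depend on the initial population. The support of the limit consists of the uniform populations of the creatures in $\Lambda_s$.*

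**Proof.** *Part 1: Take-the-best selection.* Let $m_\mu(x,z)=\Theta(\mu^{\Delta(x,z)})$ be the probability that mutation at rate $\mu$ turns $x$ into $z$. Let $Q_\mu(x,y)$ be the probability that the best of $s$ independent mutants of $x$ is $y$. With $F=\sum_{z\preceq y}m_\mu(x,z)$, we have
$$m_\mu(x,y)F^{s-1}\le Q_\mu(x,y)\le s\,m_\mu(x,y)F^{s-1}.$$
Hence $Q_\mu(x,y)=\Theta(\mu^{V_s(x,y)})$ as $\mu\to0$.

The entries of $Q_\mu$ are polynomials in $\mu$. By (3), its stationary distribution $\pi_\mu$ is a rational function of $\mu$. Being bounded on $(0,\frac12]$, it extends to a Lipschitz function on $[0,\frac12]$. Again by (3), the support of $\pi_0$ is $\Lambda_s$.

There is also a constant $c>0$ with $Q_\mu(x,x^*)\ge c\mu^\ell$ for all $x$. Therefore $Q_\mu$ contracts the $\ell^1$-distance between probability distributions by the factor $1-c\mu^\ell$.

*Part 2: One step of the algorithm.* Start from a uniform population $x$. If crossover comes first, it has no effect. If it comes second, omitting it changes the resulting distribution by $O(\mu(t)^{\ell+1})$.

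After mutation, the population is non-uniform with probability $O(\mu(t))$. In that event, selection fails to return $s$ copies of the best member with probability at most $s^2\rho^{-g(t)}$. By (2), there are constants $K,\gamma>0$ such that the distribution after the step is within $\ell^1$-distance
$$\varepsilon_t=K\mu(t)^{\ell+\gamma}$$
of $Q_{\mu(t)}(x,\cdot)$.

*Part 3: Convergence.* Let $\eta_t$ be the probability that the population is non-uniform after step $t$. Selection makes any population uniform with probability at least $s^{-s}$. Thus $\eta_t\le(1-s^{-s})\eta_{t-1}+\varepsilon_t$. Since $\varepsilon_{t-1}/\varepsilon_t\to1$, this gives $\eta_t=O(\varepsilon_t)$.

Let $u_t$ be obtained from the distribution after step $t$ by moving the mass of all non-uniform populations to $x^*$. By Part 2,
$$\|u_t-Q_{\mu(t)}u_{t-1}\|_1\le2\eta_t+2\eta_{t-1}+\varepsilon_t=o(\mu(t)^\ell).$$
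Moreover, $\|\pi_{\mu(t)}-\pi_{\mu(t-1)}\|_1=O(1/t)=o(\mu(t)^\ell)$. Hence $D_t=\|u_t-\pi_{\mu(t)}\|_1$ satisfies
$$D_t\le(1-c\mu(t)^\ell)D_{t-1}+o(\mu(t)^\ell).$$
Since $\sum_t\mu(t)^\ell=\infty$, we obtain $D_t\to0$. The limit distribution is $\pi_0$. □

**Definition 2.1.2.** A size $s$ is *successful* if $\Lambda_s=\{x^*\}$. An order has *$j$ reversals* in a set of sizes if this set contains $j+1$ increasing sizes that are alternately successful and unsuccessful, starting with either kind.

### 2.2. Free edges

The *radius* of a creature is $r(x)=\min\{\Delta(x,y):x\prec y\}$, with $r(x^*)=\infty$. Fix $s$ and put
$$E(x)=\min\{s,r(x)\},\qquad w(x,y)=V_s(x,y)-E(x).$$
We call $w(x,y)$ the *surcharge* of the edge. Surcharges of paths and trees are obtained by summation. An edge or path is *free* if its surcharge is $0$; paths of length zero are allowed. A tree $T$ with root $z$ satisfies
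$$V_s(T)=\sum_{x\in\mathscr C}E(x)-E(z)+w(T).\tag{5}$$

**Lemma 2.2.1.** *Surcharges are non-negative integers. The free edges leaving $x$ are exactly the following.*

1. *If $r(x)\le s$: the edges to better creatures at distance $r(x)$. We call these* jumps.
2. *If $r(x)\ge s$: the edges to all neighbors of $x$. In this case, we say that $x$* spills.

**Proof.** An up-edge costs at least $r(x)$, with equality exactly for the nearest better creatures. A down-edge costs at least $s$, with equality exactly if it ends at a neighbor. If $r(x)\ge s$, then all neighbors of $x$ are worse than $x$. □

**Lemma 2.2.2.** *Let $y\in Y\subset\mathscr C$. Suppose that:*

1. *From every creature, a free path leads to $Y$.*
2. *From every element of $Y$, a path of surcharge at most $1$ leads to $y$.*
3. *Every path from $y$ to $Y\setminus\{y\}$ has surcharge at least $2$.*
4. *The creature $y$ spills, and no other creature reachable from $y$ by a free path spills.*

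*Then $\Lambda_s=\{y\}$.*

**Proof.** Let $\Omega$ be the set of creatures from which no free path leads to $Y\setminus\{y\}$. It contains $y$, and no free edge leaves it. By assumption (1), there are free edges forming a tree on $\Omega$ with root $y$.

Suppose that an optimal tree $T$ has root $z\ne y$. Let $w_\Omega$ be the total surcharge of those edges of $T$ that start in $\Omega$. Replace these edges by the free tree on $\Omega$, and call the result $T'$.

*Case 1: $z\in\Omega$.* Then $T'$ is a tree with root $y$, and (5) gives
$$V_s(T')-V_s(T)=E(z)-s-w_\Omega .$$
Optimality forces $E(z)=s$ and $w_\Omega=0$. So $z$ spills, and the path in $T$ from $y$ to $z$ is free. This contradicts assumption (4).

*Case 2: $z\notin\Omega$.* Follow $T$ from $y$ to the first creature outside $\Omega$. This path has a free continuation to $Y\setminus\{y\}$, so $w_\Omega\ge2$.

In $T'$, every creature leads to $y$ or to $z$. By assumptions (1) and (2), there is a simple path from $z$ to $y$ with surcharge at most $1$. Insert its edges into $T'$, deleting any old edges with the same starting points. The result is a tree with root $y$ and surcharge at most $w(T)-1$. Since $E(y)=s\ge E(z)$, it is cheaper than $T$ by (5), a contradiction. □

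## 3. Restrictions on the successful sizes

### 3.1. Optimal trees and distant words

**Lemma 3.1.1.** *Every edge of an optimal tree costs at most $\ell$. Consequently, every size $s>\ell$ is successful. If $s>\ell/2$, then every down-edge of an optimal tree has $e(x,y)=1$.*

**Proof.** Deleting an edge splits the tree into two rooted parts. One part does not contain $x^*$. Joining the root of that part to $x^*$ by an up-edge gives a tree again. Hence the deleted edge costs at most $\ell$.

A down-edge costs at least $s\,e(x,y)$, which proves the last assertion. For $s>\ell$, an optimal tree has no down-edge, so its root is $x^*$. □

The next proposition connects the algorithm with coding theory.

**Proposition 3.1.2.** *Let $T$ be optimal at size $s$ and have $J\ge1$ down-edges. Then the root of $T$ and the starting points of its down-edges are $J+1$ creatures with average pairwise distance at least $s$.*

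**Proof.** Enumerate these creatures as $x_0\succ x_1\succ\dots\succ x_J$, and let $x_q$ be the root. For each $i\ne q$, we construct a competing tree.

*Case 1: $i<q$.* Delete the edges leaving $x_i,\dots,x_J$. There are $J-i$ of them, since the root is among these creatures. Insert the up-edges $x_j\to x_i$ for $j>i$.

Every creature reaches $\{x_i,\dots,x_J\}$ along the remaining old edges, so the result is a tree with root $x_i$. Each deleted edge costs at least $s$. Optimality of $T$ gives
$$\sum_{j>i}\Delta(x_i,x_j)\ge(J-i)\,s.\tag{6}$$

*Case 2: $i>q$.* Delete the $J-i+1$ edges leaving $x_i,\dots,x_J$. Insert the up-edges $x_j\to x_i$ for $j>i$, and the up-edge $x_i\to x_q$. The result is a tree with root $x_q$, so
$$\Delta(x_q,x_i)+\sum_{j>i}\Delta(x_i,x_j)\ge(J-i+1)\,s.\tag{7}$$

Add (6) and (7) over all $i\ne q$. Every pair of indices occurs exactly once on the left. In each inequality, the number of distances on the left equals the coefficient of $s$ on the right. Therefore
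$$\sum_{i<j}\Delta(x_i,x_j)\ge\binom{J+1}2s.\qquad\square$$

### 3.2. The number of reversals

**Theorem 3.2.1.** *Let $M\ge2$. No order on $\mathscr C$ has $M-1$ reversals among the sizes $s>\delta_M\ell$. In particular, if $s_0>\theta\ell$, then the number of reversals among the sizes $s\ge s_0$ is at most $\theta\ell/(s_0-\theta\ell)$.*

**Proof.** By (4), the cost of a fixed tree is affine in the size:
$$V_s(T)=A(T)+(s-1)K(T),\qquad K(T)=\sum_{(x\to y)\in T}e(x,y).$$
Let $T$ be optimal at $s$, and let $T'$ be optimal at $s'>s$. Adding the two optimality inequalities gives $K(T')\le K(T)$. If equality holds, then $A(T)=A(T')$, and both trees are optimal at both sizes.

Suppose that $\delta_M\ell<s_1<\dots<s_M$ are alternately successful and unsuccessful. Choose $T_i$ optimal at $s_i$, with root different from $x^*$ whenever $s_i$ is unsuccessful. Of two consecutive sizes, one is successful, and the tree chosen for the other is not optimal there. Hence
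$$K(T_1)>K(T_2)>\dots>K(T_M)\ge0,$$
and so $K(T_1)\ge M-1$.

Since $s_1>\delta_M\ell\ge\ell/2$, Lemma 3.1.1 shows that $T_1$ has exactly $K(T_1)$ down-edges. Proposition 3.1.2 yields at least $M$ creatures with average distance at least $s_1>\delta_M\ell$. This contradicts Lemma 1.4.1.2.

Finally, $j\ge1$ reversals among the sizes $s\ge s_0$ require $s_0\le\delta_{j+1}\ell\le\theta\ell(1+1/j)$. This gives the second assertion. □

**Corollary 3.2.2.** *Let $\alpha=2$. If a size $s>2\ell/3$ is successful, then so is every larger size.*

**Proof.** All sizes above $\ell$ are successful. An unsuccessful size larger than $s$ would therefore give two reversals above $\delta_3\ell=2\ell/3$. □

## 4. Fitness functions with prescribed limits

### 4.1. Skeletons and cells

We first build a landscape in which one only has to specify a small set of peaks.

Fix $k\ge2$ and write $\ell=6k+m$ with $m\ge1$. The first $6k$ letters of a creature form its *tag*, which is divided into $k$ blocks of six letters. The other $m$ letters form its *body*. Its *pattern* is obtained from the tag by replacing each non-zero letter with $1$.

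The following $2k+1$ patterns are called *centers*, where $1\le j\le k$:

- $\tau_0$ is the zero pattern;
- $\tau_j$ has $111100$ in block $j$ and zeros elsewhere;
- $\tau_j'$ has $110011$ in block $j$ and zeros elsewhere.

The centers $\tau_0,\tau_j,\tau_j'$ have pairwise distance $4$. Non-zero centers belonging to different blocks have distance $8$.

The *level* $\lambda(x)$ is the distance from the pattern of $x$ to the nearest center. All centers have even weight. Thus changing one letter either keeps the pattern or changes the level by exactly $1$.

The *cell* of a center consists of the creatures whose pattern is within distance $1$ of it. Cells are disjoint. The cells of $\tau_1,\dots,\tau_k$ are *target cells*, and the other cells are *neutral*.

**Definition 4.1.1** (skeleton). A *skeleton* is a linearly ordered set $H\subset\mathscr C$ with the following properties.

1. The tag of each element is a center, and distinct elements have distance at least $4$.
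2. Each cell contains a distinguished element of $H$, called its *top*. The tops for $\tau_0,\tau_j,\tau_j'$ are denoted by $h_0,y_j,h_j$, respectively.
3. The creatures $h_0,\dots,h_k$ have the same body, and $h_j\prec h_0$ for $j\ge1$.

Creatures outside $H$ are called *plain*. Let $\sigma^*$ be the pattern whose only $1$ is in the last position; it belongs to the cell of $\tau_0$. For plain $x$, put
$$\psi(x)=\begin{cases}-\Delta(x,h_0)&\text{if $x$ has pattern }\sigma^*,\\ \Delta(x,\text{top of the cell of }x)&\text{if $\lambda(x)\le1$ and $x$ has another pattern},\\ 0&\text{if }\lambda(x)\ge2.\end{cases}$$
Put $\beta(x)=1$ if $x$ lies in a target cell, and $\beta(x)=0$ otherwise.

We extend the order of $H$ to $\mathscr C$ as follows. All plain creatures are worse than all elements of $H$. Of two plain creatures, the one with the lexicographically smaller triple $(\lambda,\beta,\psi)$ is better. Remaining ties are broken arbitrarily. Radii and jumps of elements of $H$ can then be computed within $H$.

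**Lemma 4.1.2.** *For this order and every size $s$, the following hold.*

1. *Every plain creature has radius $1$. The only free edges that leave a cell are jumps between elements of $H$.*
2. *Suppose that $x$ has level $1$ and pattern different from $\sigma^*$, or that $x\in H$ spills. Then a free path leads from $x$ to the top of its cell.*
3. *The edges $h_j\to h_0$ are free. If $h_0$ spills, then free paths lead from $h_0$ to all elements of $H$ with tag $\tau_0$.*

**Proof.** A plain creature of positive level has a neighbor of lower level, which is better. A plain creature of level $0$ is improved by changing one letter towards the top of its cell. So plain creatures have radius $1$, and their free edges are the steps to better neighbors.

Such a step keeps the pattern or lowers the level. It cannot leave a cell, because centers have distance at least $4$. The neighbors of an element of $H$ also lie in its cell. This proves statement (1).

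If $x$ has level $1$, its pattern differs from the center in exactly one spot. Change the letters in all other spots, one at a time, to those of the top. This keeps the pattern and, if the pattern is not $\sigma^*$, decreases $\psi$. A last step reaches the top.

If $x\in H$ spills, first exchange $0$ and $1$ in its first tag letter. This is a free step to level $1$, and the new pattern is not $\sigma^*$. This proves statement (2).

We have $r(h_j)=\Delta(h_j,h_0)=4\le s$, so $h_j\to h_0$ is a jump. If $h_0$ spills, change its last tag letter to $1$. Then change the body to the desired body along a shortest path. Each step increases the distance from $h_0$, hence decreases $\psi$ and is free. Finally, reset the last tag letter. This proves statement (3). □

**Proposition 4.1.3.** *Fix a skeleton, a size $s$ and $j\in\{1,\dots,k\}$. Let $Z_0$ be the union of the neutral cells and the cell of $y_j$. Suppose that:*

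1. *$r(y_i)\ge s+2$ for all $i$.*
2. *A free path leads from $h_0$ to $y_j$.*
3. *There is a set $P\subset H$, none of whose elements spills, such that every jump from $(H\cap Z_0)\cup P$ ends in $(H\cap Z_0)\cup P$.*

*Then $\Lambda_s=\{y_j\}$.*

**Proof.** We verify the assumptions of Lemma 2.2.2 for $Y=\{y_1,\dots,y_k\}$ and $y=y_j$.

*Part 1: Free paths to $Y$.* Repeated jumps lead from any creature to one that spills, and this creature lies in $H$. By Lemma 4.1.2, the path continues freely to a top. From a neutral top, it continues to $h_0$ and then to $y_j$.

*Part 2: Paths from $y_i$ to $y_j$.* Change block $i$ of the tag of $y_i$ as follows:
$$111100\ \to\ 111000\ \to\ 100000 .$$
The first edge is free, since $y_i$ spills. The second leads from level $1$ of a target cell to level $1$ of a neutral cell. It is an up-edge of length $2$ starting at a creature of radius $1$, so its surcharge is $1$. A free path continues to $h_0$ and then to $y_j$.

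*Part 3: Free paths from $y_j$.* Let $R$ consist of $y_j$ and its neighbors, all of which are plain. We claim that no free edge leaves $R$. This holds for edges starting at $y_j$, since $r(y_j)>s$.

Let $x$ be a neighbor of $y_j$, and let $x'$ be a better neighbor of $x$. There are three possibilities.

- If $x'\in H$, then $x'=y_j$, because $\Delta(x',y_j)\le2$.
- If $x'$ is plain and has the pattern of $x$, then $\Delta(x',y_j)=\psi(x')\le\psi(x)=1$.
- Otherwise, the level drops from $1$ to $0$. The changed spot is then the one in which $x$ differs from $y_j$.

In each case $x'\in R$. Hence $y_j$ is the only spilling creature that is freely reachable from $y_j$.

*Part 4: Paths from $y_j$ to other elements of $Y$.* Put $Z=Z_0\cup P$. By Lemma 4.1.2.1 and assumption (3), no free edge leaves $Z$. For $i\ne j$, the creature $y_i$ spills and lies outside $Z_0$, so $y_i\notin Z$. Since $R\subset Z$, it remains to show that every edge $x\to x'$ of surcharge $1$ with $x\in R$ ends in $Z$.

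If $x\ne y_j$, the edge costs $2<s$. So it is an up-edge of length $2$.

If $x=y_j$, the edge costs $s+1<r(y_j)$. So it is a down-edge with $e(x,x')=1$ and $\Delta(x,x')=2$.

In both cases, $x'$ is at least as good as some neighbor of $y_j$, and $\Delta(x',y_j)\le3$. Thus $x'$ has level at most $1$, and the center of its cell is within distance $4$ of $\tau_j$. That center is $\tau_j$, $\tau_j'$ or $\tau_0$. Hence $x'\in Z_0$. □

### 4.2. Arbitrary behavior below the Plotkin point

For each size $u$, we place two peaks of radius $u$ in series. The population must jump from the first, which requires $s\ge u$. It must spill from the second, which requires $s\le u$. Only size $u$ passes both tests.

**Theorem 4.2.1.** *Let $k\ge2$ and $n$ be integers with*
$$4\le n\le\theta(\ell-6k)-\sqrt{\ell\log(3\ell)}-1 .$$
*Let $\Phi:\{4,\dots,n\}\to\{1,\dots,k\}$ be any map. Then there is an order on $\mathscr C$ whose $k$ best creatures $y_1\succ\dots\succ y_k$ satisfy*
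$$\Lambda_s=\{y_{\Phi(s)}\}\qquad\text{for all }4\le s\le n .$$
*Thus, at each of these sizes, the algorithm of Section 1.3 converges in probability to the uniform population of $y_{\Phi(s)}$.*

**Proof.** *Part 1: The skeleton.* Let $m=\ell-6k$. The skeleton is a union of clusters. One cluster is $\{h_0,\dots,h_k\}$, and each $\{y_j\}$ is a cluster. Initially, all these creatures have body $0^m$.

For $4\le u\le n$, put $d=u-4$ and add the cluster consisting of
$$a_u=\bigl(\tau_0,\ 1^d0^{m-d}\bigr),\qquad b_u=\bigl(\tau_{\Phi(u)},\ 0^m\bigr),\qquad c_u=\bigl(\tau'_{\Phi(u)},\ 0^{m-d}(\alpha-1)^d\bigr).$$
Here exponents denote repetition of a letter. The bodies of $a_u$ and $c_u$ differ in each of the first $d$ spots; for $\alpha=2$, this uses $d\le m/2$. Therefore
$$\Delta(a_u,b_u)=\Delta(b_u,c_u)=u,\qquad\Delta(a_u,c_u)\ge u.\tag{8}$$

Now translate the bodies in each cluster by a uniformly random element of $(\mathbf Z/\alpha\mathbf Z)^m$, independently for different clusters. Distances within clusters are preserved. The distance between two bodies from different clusters is binomial with parameters $m$ and $\theta$. By Hoeffding's inequality [11], it is at most $n+1$ with probability at most
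$$\exp\bigl(-2(\theta m-n-1)^2/m\bigr)\le(3\ell)^{-2}.$$

The clusters contain $2k+1+3(n-3)\le3\ell$ creatures in total. By the union bound, we can fix translations such that different clusters have distance at least $n+2$.

Order the resulting set $H$ so that $y_1\succ\dots\succ y_k$ are its best elements, $h_j\prec h_0$ for $j\ge1$, and $a_u\prec b_u\prec c_u$ for all $u$. Then $H$ is a skeleton.

*Part 2: The limit.* Let $4\le s\le n$ and $j=\Phi(s)$. By (8), we have $r(a_u)=r(b_u)=u$. The creatures $c_u$, $h_0$ and $y_i$ have radius at least $n+2$. This gives assumption (1) of Proposition 4.1.3.

By Lemma 4.1.2.3, a free path leads from $h_0$ to $a_s$. The edge $a_s\to b_s$ is a jump. The creature $b_s$ spills and lies in the cell of $y_j$. This gives assumption (2).

Put $P=\{b_u:u<s\}$. No element of $P$ spills. Every jump within $H$ ends at $h_0$, at some $c_u$, or at some $b_u$ with $u\le s$. All of these lie in $(H\cap Z_0)\cup P$. This gives assumption (3), and hence $\Lambda_s=\{y_j\}$. The last assertion follows from Theorem 2.1.1. □

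**Corollary 4.2.2.** *Let $n^*$ be the largest integer $n\ge3$ such that every subset of $\{4,\dots,n\}$ is, for some order on $\mathscr C$, the set of successful sizes in that range. Then*
$$\theta\ell-\sqrt{\ell\log(3\ell)}-14\ \le\ n^*\ \le\ \theta\ell+2\sqrt\ell+1 .$$

**Proof.** The lower bound follows from Theorem 4.2.1 with $k=2$, or is trivial if the range in that theorem is empty.

For the upper bound, put $s_0=\lceil\theta\ell+\sqrt\ell\rceil\ge4$. Suppose that $n\ge s_0$ and that exactly the even sizes in $\{4,\dots,n\}$ are successful. Then there are $n-s_0$ reversals among the sizes $s\ge s_0$. Theorem 3.2.1 gives $n-s_0\le\sqrt\ell$. □

### 4.3. Sharpness of the thresholds

To attain the bound of Theorem 3.2.1, we can afford only one distant word per reversal. We arrange the peaks in a ladder with growing gaps. The population climbs until it meets a gap larger than its size, and spills there.

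**Theorem 4.3.1.** *For every $M\ge2$, there is a constant $C_M$ with the following property. For all sufficiently large $\ell$, some order on $\mathscr C$ has $M-1$ reversals among the even sizes $s\ge\delta_M\ell-C_M$. At the unsuccessful sizes exhibiting these reversals, $\Lambda_s$ consists of the second best creature only.*

**Proof.** *Part 1: The skeleton.* Take $k=2$. Form a matrix with $M$ rows and $\ell-12$ columns from the following parts:

- $N$ copies of the $M\times M!$ matrix from Lemma 1.4.1.3;
- $8+4i$ copies of the column $1^i0^{M-i}$, for each $1\le i<M$;
- zero columns as padding.

Choose $N$ even and as large as possible. Then $D=\delta_MM!N$ is an even integer, and $D\ge\delta_M\ell-C_M$ for a constant $C_M$ independent of $\ell$.

Let $v_i$ have row $i$ as its body. Give it the tag $\tau_1$ if $M-i$ is even, and $\tau_2$ otherwise. Put $y_1=v_M$ and $y_2=v_{M-1}$. Let $h_0,h_1,h_2$ have the body of $v_1$. The order
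$$h_1\prec h_2\prec h_0\prec v_1\prec\dots\prec v_M$$
defines a skeleton.

Consecutive tags have distance $8$, so
$$d_i:=\Delta(v_i,v_{i+1})=D+16+4i .$$
For $i'\ge i+2$, the bodies alone give
$$\Delta(v_i,v_{i'})\ge D+(8+4i)+(12+4i)>d_i .$$
Hence, for $i<M$, we have $r(v_i)=d_i$, and $v_{i+1}$ is the unique nearest better creature. The elements $h_0,h_1,h_2$ have radius $4$, and their jumps end at $h_0$ or $v_1$.

*Part 2: The limit.* For $1\le i<M$, consider the even size $s_i=d_i-2\ge\delta_M\ell-C_M$. At this size, $v_1,\dots,v_{i-1}$ jump and do not spill. The creatures $v_i,\dots,v_M$ spill and do not jump.

Let $y_j$ be the top of the cell of $v_i$. We check the assumptions of Proposition 4.1.3.

1. We have $r(y_1)=\infty$ and $r(y_2)=d_{M-1}\ge s_i+2$.
2. The path $h_0\to v_1\to\dots\to v_i$ is free, and it continues freely to $y_j$.
3. Every jump within $H$ ends in $\{h_0,v_1,\dots,v_i\}$, so we may take $P=\{v_1,\dots,v_{i-1}\}$.

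Thus $\Lambda_{s_i}=\{y_j\}$. The sizes $s_1<\dots<s_{M-1}$ lead alternately to the best creature $y_1$ and the second best creature $y_2$, with $s_{M-1}$ leading to $y_2$. Any even size $s_M>\ell$ exceeds $s_{M-1}$ and is successful. This gives $M-1$ reversals. □

For $M=3$ and $\alpha=2$, we obtain a successful size $s=2\ell/3-O(1)$ for which $s+4$ is unsuccessful. So Corollary 3.2.2 is sharp up to an additive constant. For $\alpha\ge3$, we have $\delta_3=1$, and the same loss of convergence occurs at $s=\ell-O(1)$.

**Corollary 4.3.2.** *Fix $\alpha$ and $\delta\in(\theta,1)\setminus\{\delta_2,\delta_3,\dots\}$. Let $M$ be the largest integer with $\delta_M>\delta$. Then, for all sufficiently large $\ell$:*

1. *The largest code in $\mathscr A^\ell$ with minimum distance at least $\delta\ell$ has $M$ words.*
2. *The maximal number of reversals among the sizes $s\ge\delta\ell$, taken over all orders on $\mathscr C$, equals $M-1$.*

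**Proof.** The integer $M$ exists by Lemma 1.4.1.1, and $\delta_{M+1}<\delta<\delta_M$. Repeating and padding the words of Lemma 1.4.1.3 gives a code with $M$ words. Lemma 1.4.1.2 excludes $M+1$ words. Theorem 4.3.1 gives $M-1$ reversals, and Theorem 3.2.1, applied to $M+1$, excludes $M$ reversals. □

## 5. Conclusion

For fitness functions without ties and the schedules of Section 1.3, the population sizes fall into three ranges.

1. For $4\le s\le\theta\ell-O(\sqrt{\ell\log\ell})$, every pattern of success and failure occurs. Knowing the outcome at all other sizes in this range does not determine the outcome at a given size.
2. For $\theta\ell<s\le\ell$, at most $M-2$ reversals occur above $\delta_M\ell$. For each fixed $M$, this threshold is sharp up to an additive constant.
3. For $s>\ell$, the algorithm converges to the optimum, as Schmitt proved.

In this setting, a critical population size marks the last failure, and it need not separate failure from success.

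These statements concern the limit $t\to\infty$ and give no bounds on running time. The restrictions in Section 3 use both the absence of ties and condition (2). We leave open which of them remain valid with ties, or under Schmitt's weaker condition involving only $\rho_2(f)$.
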